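\documentclass[authoryear,preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}_{\varpi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\underline{\lambda}}
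\newcommand{\tk}[1]{\llbracket #1\rrbracket}
\newcommand{\nm}[1]{{|\!|\!|}#1{|\!|\!|}}
\newcommand{\Nm}[1]{{\Big|\!\Big|\!\Big|}#1{\Big|\!\Big|\!\Big|}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Error Bound for Low-rank Tensor Regression with Clipping and Huber Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of the main theorem of Li, Liu, Yang and Wang, which bounds the error of robust gradient descent for low-rank tensor regression when the noise has only two moments. The proof follows the value of the objective instead of the distance between Tucker factors, and it quotes only textbook inequalities. It also strengthens the theorem in two respects: (1) the squared condition number disappears from the statistical error; and (2) the conditions on the ranks and two of the three sample size requirements are not needed. Furthermore, we make the constant in the number of iterations explicit, and show that it has to depend on the noise level.
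\end{abstract}
\end{frontmatter}

\section{Introduction}

Two devices are widely used to protect regression estimates from heavy-tailed noise. The first is the loss of \citet{Huber1964}. \citet{Fan2017} and \citet{Sun2020} showed that, with a threshold growing with the sample size, it attains sub-Gaussian rates under a second moment condition. The second is to clip the data, as \citet{Fan2021} did for low-rank matrix recovery.

For tensors of low Tucker rank, \citet{Han2022} analyzed gradient descent on the factors from a spectral starting point. \citet{Li2022} added both devices to this algorithm. Their Theorem~1 gives the error bound $\kappa^2\sqrt{M\df/n}$, where $\kappa$ is the condition number, $M$ measures the noise variance and $\df$ counts the parameters. Their proof adapts three substantial arguments: the contraction analysis of \citet{Han2022}, the initialization analysis of \citet{Zhang2020}, and the restricted strong convexity argument of \citet{Sun2020}. It also uses the perturbation bound of \citet{Cai2018} and the random matrix bound of \citet{Latala2005}.

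We know of no other proof of that theorem, but related algorithms have been studied. \citet{Zhang2024} truncate the gradients and, like \citet{Han2022}, track the distance between factors after an optimal rotation. \citet{Tong2022} and \citet{Qin2025} use distances between aligned factors for preconditioned and for orthogonally constrained updates. \citet{Shen2022} and \citet{Chen2025} analyze Riemannian methods under Gaussian designs.

Our proof never aligns factors. We show that the objective satisfies the gradient inequality of \citet{Polyak1963}, up to the statistical error, by testing its gradient against two explicit directions. To first order, one leaves the tensor unchanged and the other leaves the penalty unchanged. The curvature of the loss comes from Jensen's inequality. The initialization needs one decoupling identity and Weyl's inequality.

Several ingredients are borrowed. For matrix factorization, \citet{SunLuo2016} bounded the gradient from below using a factorization of the target adapted to the current iterate, and \citet{Bi2022} combined a local Polyak inequality with the monotonicity of the objective. Our second direction obeys the gauge condition of \citet{Koch2010}. The decoupling argument follows the treatment of matrices with independent columns in \citet{Vershynin2012}. The net argument is that of \citet{Candes2011} and \citet{Rauhut2017}, and Bernstein's inequality is applied to clipped variables as in \citet{Fan2021} and \citet{Li2022}. Restricted $\ell_2/\ell_1$ isometries appear in \citet{Chen2015}, and the linear and quadratic regimes of robust losses are central to \citet{Shen2022}.

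Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} states the result and relates it to the theorem of \citet{Li2022}. Section~\ref{sec:disc} discusses its scope. All proofs are in the Appendix.

\section{Notation and definitions}\label{sec:not}

We write $[n]=\{1,\dots,n\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\op}$, and $U^+=(U^\top U)^{-1}U^\top$. The mode-$j$ matricization of $\A\in\R^{p_1\times p_2\times p_3}$ is $\cM_j(\A)$.

\begin{definition}[Tucker decomposition]
Put $\tk{\cS;U_1,U_2,U_3}=\cS\times_1U_1\times_2U_2\times_3U_3$, where $\cM_j(\cS\times_jU)=U\cM_j(\cS)$. The rank of $\A$ is the triple of the ranks of the matrices $\cM_j(\A)$.
\end{definition}

\begin{definition}[Clipping function and Huber loss]
For $\rho>0$, put $\psi_\rho(x)=\operatorname{sign}(x)\min(|x|,\rho)$ and $\ell_\rho(x)=\int_0^x\psi_\rho(s)\,ds$.
\end{definition}

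The target $\A^*$ has rank $\br=(r_1,r_2,r_3)$. Let $\bar p=\max_jp_j$, $\bar r=\max_jr_j$, $\df=r_1r_2r_3+\sum_jp_jr_j$, and
\[
\bar\lambda=\max_j\|\cM_j(\A^*)\|_{\op},\qquad \lmin=\min_j\sigma_{r_j}(\cM_j(\A^*)),\qquad \kappa=\bar\lambda/\lmin .
\]
Let $\B$ be the set of tensors of rank at most $2\br$ and Frobenius norm at most one, and let $\|\mathcal G\|_\B=\sup_{\T\in\B}\langle\mathcal G,\T\rangle$.

\section{Main result}\label{sec:main}

\subsection{Model and theoretical results}

The data $(y_i,\X_i)$, $i\in[n]$, are independent copies of $(y,\X)$, where for some $k>1$
\begin{equation}\label{eq:model}
y=\langle\X,\A^*\rangle+\varepsilon,\qquad \E(\varepsilon\mid\X)=0,\qquad M=\|\E(\varepsilon^2\mid\X)\|_{L^k}\in(0,\infty).
\end{equation}
Put $R=\E y^2$ and $\cL(\A)=\frac1n\sum_i\ell_\varpi(y_i-\langle\X_i,\A\rangle)$. Algorithm~\ref{alg} is the procedure of \citet{Li2022}, unchanged.

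\begin{algorithm}[htb]
\caption{Robust gradient descent}\label{alg}
\begin{algorithmic}[1]
\STATE Put $\widetilde\A=\frac1n\sum_i\psi_\tau(y_i)\X_i$. Let $\widetilde U_j$ hold the top $r_j$ left singular vectors of $\cM_j(\widetilde\A)$.
\STATE Start from $U_j=b\widetilde U_j$ and $\cS=b^{-3}\tk{\widetilde\A;\widetilde U_1^\top,\widetilde U_2^\top,\widetilde U_3^\top}$.
\STATE Regard $\cL(\tk{\cS;U_1,U_2,U_3})$ as a function of the factors, and repeat the simultaneous update
\[
\cS\leftarrow\cS-\eta\nabla_{\cS}\cL,\qquad U_j\leftarrow U_j-\eta\big(\nabla_{U_j}\cL+aU_j(U_j^\top U_j-b^2\Id)\big).
\]
\ENSURE $\A^{(T)}=\tk{\cS;U_1,U_2,U_3}$ after $T$ updates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Consider model \eqref{eq:model} under these conditions:
\begin{enumerate}[label=(\arabic*)]
\item The entries of $\X$ are i.i.d.\ with mean zero, variance one and $\psi_2$-norm at most $K$.
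\item $M\le c_2\|\A^*\|_F^2$.
\item $\varpi\asymp\sqrt{Mn/\df}$, $\tau\asymp\sqrt{Rn/\df}$, $b\asymp\bar\lambda^{1/4}$, $a\asymp\bar\lambda/\kappa^2$ and $\eta=\eta_0\bar\lambda^{-3/2}$.
\end{enumerate}
Put
\[
N=\sqrt{\bar r\,\df\,(\bar p^2+\df)},\qquad \delta=\sqrt{RN/n},\qquad \nu=\min(1,\varpi/\delta).
\]
There are positive constants $c_0,C_1,c,C$, depending only on $K,k,c_2$ and the constants implied by $\asymp$ in (3), with the following property. If $0<\eta_0\le c_0$ and $n\ge C_1RN/\lmin^2$, then with probability at least $1-e^{-\df}$, for all $T\ge0$,
\begin{equation}\label{eq:main}
\|\A^{(T)}-\A^*\|_F\le C\sqrt{M\df/n}+C\delta\exp(-c\eta_0\nu T/\kappa^2).
\end{equation}
\end{theorem}

\begin{remark}
If $\bar r^2\le\bar p$, then $N\le5\bar p^{3/2}\bar r$, so $n\gtrsim(R/\lmin^2)\bar p^{3/2}\bar r$ samples suffice. The failure probability does not grow with $T$.
\end{remark}

The theorem of \citet{Li2022} is contained in the following consequence.

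\begin{corollary}\label{cor}
Assume (1)--(3), $0<\eta_0\le c_0$ and $\lmin\ge c_3$. There are constants $C_1',C',C_5$, depending only on $c_3$ and the parameters listed in Theorem~\ref{thm}, such that if
\[
n>C_1'R^2\bar p^{3/2}\bar r,\qquad T_{\max}>C_2\log\frac{n\lmin}{M\df\,\kappa^4},\qquad
C_2=\frac{C'\kappa^2}{\eta_0}\max\Big(1,\sqrt{\frac{\df}{Mn}}\Big),
\]
then $\|\A^{(T_{\max})}-\A^*\|_F<C_5\kappa^2\sqrt{M\df/n}$ with probability at least $1-e^{-\df}$.
\end{corollary}

\subsection{Comparison with the original statement}

Theorem~1 of \citet{Li2022} assumes in addition that
\[
\min_jr_j\gtrsim\bar r,\qquad \min_jr_j\ge(\sqrt{\bar p}\log\bar p)^{1/3},\qquad n\gtrsim\max(R\kappa^2\bar p^{3/2}\sqrt{\bar r},\,\kappa^6\bar p\bar r^2).
\]
Its error bound has an extra factor $\sqrt t+t>1$. Its failure probability is a sum that includes $6e^{-c_1\bar p}$, whereas ours is $e^{-\df}\le e^{-\bar p}$. Two points in its wording need care.

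First, the step size condition is printed as $\eta>c_0\bar\lambda^{-3/2}$. The proof given there requires $\eta_0$ to be \emph{below} a small constant, as does the result of \citet{Han2022} on which it rests. We read the condition accordingly.

Second, the statement does not say what $C_2$ depends on. The proof there has the contraction factor $1-\eta_0/(1000\kappa^2)$, so it too needs the factor $\kappa^2/\eta_0$. Our $C_2$ has exactly this order whenever $M\ge\df/n$. In all cases it is $O(\kappa^2\eta_0^{-1}(1+M^{-1/2}))$, uniformly in $n$, the dimensions and the ranks. If $C_2$ is required to be independent of $M$, the statement is false, because a tiny Huber threshold makes the gradient tiny.

\begin{proposition}\label{prop}
There is a sequence of models with $p_1=p_2=p_3=p\to\infty$, $\bar\lambda=\lmin=1$, $n=p^3$ and $M=e^{-p}$, satisfying all the assumptions above, such that with probability tending to one, $\|\A^{(T)}-\A^*\|_F\ge p^{-7}$ for all $T\le p^2$.
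\end{proposition}

For these models, a constant $C_2$ independent of $M$ would give an error $O(e^{-p/2})$ after $O(p)$ iterations, with probability tending to one.

\section{Discussion}\label{sec:disc}

Passing from tensors to aligned factors and back costs powers of $\kappa$. The objective value controls the tensor error directly, which explains both the shorter proof and the sharper bound. The deterministic part of our argument needs an initial error below $c\lmin$, compared with $c\lmin/\kappa$ in Theorem~3.1 of \citet{Han2022}. Unlike that theorem, it uses the convexity of the loss. For this reason we make no claim about the Tukey and Cauchy losses allowed in Theorem~2 of \citet{Li2022}.

\appendix

\section{Proof of Theorem \ref{thm}}

Write $\lambda=\lmin$. Since $R\ge\|\A^*\|_F^2\ge\bar r\lambda^2$ and $N\ge\df$, the sample size condition gives $\df/n\le1/C_1$ and $\delta/\lambda\le C_1^{-1/2}$. The constants in $\lesssim$ depend on neither $C_1$ nor $\eta_0$, so we may take $\df/n$, $\delta/\lambda$ and $\eta_0$ as small as needed. Put $h(d)=\min(d,\varpi)$. The proof has three steps.

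\medskip
Step (1): With high probability, $\|\A^{(0)}-\A^*\|_F\lesssim\delta$.

Step (2): There is $\xi\asymp\sqrt{M\df/n}$ such that with high probability, for all $\A,\A'$ of rank at most $\br$ and $d=\|\A-\A^*\|_F$,
\begin{align}
\cL(\A)-\cL(\A^*)&\ge c\,d\,(h(d)-\xi),\label{eq:L1}\\
\|\nabla\cL(\A)\|_\B&\lesssim h(d)+\xi,\label{eq:L2}\\
\cL(\A')-\cL(\A)&\le\langle\nabla\cL(\A),\A'-\A\rangle+8\|\A'-\A\|_F^2.\label{eq:L3}
\end{align}

Step (3): These bounds imply \eqref{eq:main} deterministically.

\medskip
Besides Weyl's inequality, we use four textbook facts \citep{Boucheron2013,Vershynin2018}.
\begin{itemize}
\item $\|\langle\X,\T\rangle\|_{L^m}\lesssim\sqrt m\,\|\T\|_F$ for $m\ge1$.
\item The unit ball and sphere of an $m$-dimensional normed space have $\beta$-nets of size at most $(3/\beta)^m$ for $\beta\le1$. The supremum of the absolute value of a linear, bilinear or quadratic form over Euclidean unit spheres is at most twice its maximum over $1/4$-nets.
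\item (Bernstein) If at most $n$ independent variables satisfy $\E|W_i|^m\le m!\,\sigma^2\rho^{m-2}$ for all integers $m\ge2$, then $|\sum_i(W_i-\E W_i)|\lesssim\sigma\sqrt{nt}+\rho t$ with probability at least $1-2e^{-t}$.
\item (Hanson--Wright) If $x$ has independent centered coordinates of variance one and $\psi_2$-norm $\lesssim1$, then $|x^\top Bx-\tr B|\lesssim\|B\|_F\sqrt t+\|B\|_{\op}t$ with probability at least $1-2e^{-t}$.
\end{itemize}

For a random scalar or matrix $W$, let $\nm{W}=(\E\|W\|_{\op}^{\df})^{1/\df}$. Bounding a maximum by a sum shows that a maximum of $e^{C\df}$ variables costs only a factor $e^C$ in this norm. Thus nets of that size cost a constant. By Markov's inequality, $\|W\|_{\op}\le e^2\nm{W}$ outside an event of probability $e^{-2\df}$. We will discard ten events of at most this probability, and $10e^{-2\df}\le e^{-\df}$ because $\df\ge4$.

Steps (1) and (2) share two lemmas.

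\begin{lemma}\label{lem:net}
For $0<\beta\le1/16$, the set $\B$ has a $\beta$-net $\cN\subset\B$ of size at most $(12/\beta)^{8\df}$. Every seminorm $\phi$ satisfies
\[
\phi(\T-\T')\le8\|\T-\T'\|_F\sup_\B\phi\quad(\T,\T'\in\B),\qquad \sup_\B\phi\le2\max_\cN\phi .
\]
\end{lemma}

\begin{proof}
The set $\B$ consists of the tensors $\tk{\cS;U_1,U_2,U_3}$ with $\|\cS\|_F\le1$, $U_j\in\R^{p_j\times2r_j}$ and $\|U_j\|_{\op}\le1$. These four balls have total dimension at most $8\df$, and the map is $1$-Lipschitz in each argument. Take a $\beta/4$-net of each ball. Next, $\T-\T'$ has a Tucker decomposition whose factors have at most $4r_j$ orthonormal columns. Splitting each factor in two writes it as a sum of eight members of $\|\T-\T'\|_F\,\B$. This gives the first inequality, and hence $\sup_\B\phi\le\max_\cN\phi+\frac12\sup_\B\phi$.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $(g,\sigma,\rho)$ be $(y,\sqrt R,\tau)$ or $(\varepsilon,\sqrt M,\varpi)$, and put $w_i=\psi_\rho(g_i)$. Let $z$ be a function of $\X$ with $\|z\|_{L^m}\lesssim m$ for all $m\ge1$, and put $z_i=z(\X_i)$. For every $J\subset[n]$,
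\[
\Nm{\frac1n\sum_{i\in J}\big(w_iz_i-\E[gz]\big)}\lesssim\sigma\sqrt{\frac{\df}n},\qquad
\Nm{\frac1n\sum_{i=1}^nw_i^2z_i}\lesssim\sigma^2 .
\]
\end{lemma}

\begin{proof}
In both cases $\|\E(g^2\mid\X)\|_{L^k}\lesssim\sigma^2$; for $g=y$ this uses condition (2). H\"older's inequality gives $\E[g^2|z|^m]\le m!\,C^m\sigma^2$ for $m\ge1$. So whenever $|W|\le\min(|g|,\rho)$, we have $\E|Wz|^m\le m!\,C^m\sigma^2\rho^{m-2}$ for $m\ge2$. Integrating Bernstein's inequality,
\[
\Nm{\frac1n\sum_{i\in J}\big(W_iz_i-\E[Wz]\big)}\lesssim\sigma\sqrt{\frac{\df}n}+\frac{\rho\,\df}n\lesssim\sigma\sqrt{\frac{\df}n}.
\]
For the first claim take $W=w$. Since $|g-w|\le g^2/\rho$, the bias is $\lesssim\sigma^2/\rho\asymp\sigma\sqrt{\df/n}$. For the second take $W=w^2/\rho$, multiply by $\rho$, and use $\E[w^2|z|]\lesssim\sigma^2$.
\end{proof}

\subsection*{Proof of step (1)}

Fix a mode $j$. Let $X_i$, $Y$ and $A$ be the mode-$j$ matricizations of $\X_i$, $\widetilde\A$ and $\A^*$. Let the $r_j$ columns of $V$ be an orthonormal basis of the row space of $A$. Put $\Pi=\Id-VV^\top$, $Z=Y\Pi$, $w_i=\psi_\tau(y_i)$ and
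\[
\zeta=\sqrt{R\,\df/n},\qquad \omega=\sqrt{R(\bar p^2+\df)/n}.
\]
Then $\zeta\le\min(\delta,\omega)$ and $\sqrt{\bar r}\,\zeta\omega=\delta^2$. Since $\E[y\X]=\A^*$, Lemma~\ref{lem:clip} gives $\nm{\langle\widetilde\A-\A^*,\T\rangle}\lesssim\zeta\|\T\|_F$ for every fixed $\T$. Using Lemma~\ref{lem:net}, a net of the Frobenius sphere in $\R^{p_j\times r_j}$, and Markov's inequality, we may assume
\begin{equation}\label{eq:lin}
\|\widetilde\A-\A^*\|_\B\lesssim\zeta,\qquad \|(Y-A)V\|_F\lesssim\zeta .
\end{equation}

We next show that $ZZ^\top$ is close to a multiple of the identity. Put $Z_J=\frac1n\sum_{i\in J}w_iX_i\Pi$. For $i\ne l$, a quarter of all sets $J$ contain $i$ but not $l$, so
\begin{equation}\label{eq:dec}
ZZ^\top=\frac1{n^2}\sum_{i=1}^nw_i^2X_i\Pi X_i^\top+\frac4{2^n}\sum_{J\subset[n]}Z_JZ_{J^c}^\top .
\end{equation}

Consider the first sum. For a unit vector $u$, the Hanson--Wright inequality applies to $X_i^\top u$, and $\|\Pi\|_F\le\bar p$. A net in $u$ shows that $z_i=\|X_i\Pi X_i^\top-(\tr\Pi)\Id\|_{\op}$ is $\lesssim\bar p^{3/2}(1+t)$ with probability at least $1-2e^{-t}$. Put $s=n^{-2}\tr\Pi\sum_iw_i^2$. By the second bound of Lemma~\ref{lem:clip}, applied to $1$ and to $z_i/\bar p^{3/2}$,
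\[
\nm{s}\lesssim\omega^2,\qquad \Nm{\frac1{n^2}\sum_iw_i^2X_i\Pi X_i^\top-s\Id}\lesssim\frac{R\bar p^{3/2}}n\le\zeta\omega .
\]

Consider the second sum. Since $A\Pi=0$, Lemma~\ref{lem:clip} gives $\nm{u^\top Z_Jv}\lesssim\zeta$ for fixed unit vectors $u,v$. Hence $\|\E Z_J\|_{\op}\lesssim\zeta$. Also $\nm{Z_JB^\top}\lesssim\zeta\|B\|_{\op}$ for every fixed $B$ with $p_j$ rows, because this product is only $p_j\times p_j$ and nets of size $e^{Cp_j}$ suffice. Now $Z_{J^c}$ is independent of $Z_J$ and equals $\E(Z\mid Z_{J^c})-\E Z_J$. Conditioning and Jensen's inequality give
\[
\nm{Z_JZ_{J^c}^\top}\lesssim\zeta\,\nm{Z_{J^c}}\lesssim\zeta\,(\nm{Z}+\zeta).
\]

Thus $H=ZZ^\top-s\Id$ satisfies $\nm{H}\lesssim\zeta(\omega+\nm{Z})$ by \eqref{eq:dec}. The finite number $\nm{Z}$ therefore obeys $\nm{Z}^2\le\nm{ZZ^\top}\lesssim\omega^2+\omega\nm{Z}$. Hence $\nm{Z}\lesssim\omega$ and $\nm{H}\lesssim\zeta\omega$. We may assume $\|H\|_{\op}\lesssim\zeta\omega$.

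Finally, let $\widetilde Q=\Id-\widetilde U_j\widetilde U_j^\top$ and observe that
\[
YY^\top-s\Id=(YV)(YV)^\top+H .
\]
The first term on the right is positive semidefinite of rank at most $r_j$. By Weyl's inequality, all but the top $r_j$ eigenvalues of the left side have modulus at most $\|H\|_{\op}$. Consequently $\|\widetilde Q(YV)(YV)^\top\|_{\op}\le2\|H\|_{\op}$. By \eqref{eq:lin}, $\sigma_{r_j}(YV)\ge\lambda/2$, so $\|\widetilde QYV\|_{\op}\le4\|H\|_{\op}/\lambda$ and
\[
\|\widetilde QA\|_F=\|\widetilde QAV\|_F\lesssim\zeta+\sqrt{\bar r}\,\zeta\omega/\lambda=\zeta+\delta^2/\lambda\lesssim\delta .
\]
The tensor $\A^{(0)}$ is obtained by projecting $\widetilde\A$ with $\widetilde U_j\widetilde U_j^\top$ in each mode. Therefore
\[
\|\A^{(0)}-\A^*\|_F\le\|\widetilde\A-\A^*\|_\B+\sum_{j=1}^3\|(\Id-\widetilde U_j\widetilde U_j^\top)\cM_j(\A^*)\|_F\lesssim\delta .
\]

\subsection*{Proof of step (2)}

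Define seminorms $\phi_1\le\phi_2$ by $\phi_m(\T)^m=\frac1n\sum_i|\langle\X_i,\T\rangle|^m$. The inequality $\E x^2\le(\E|x|)^{2/3}(\E x^4)^{1/3}$ gives $\E\phi_1(\T)\ge\alpha\|\T\|_F$ for some $\alpha=\alpha(K)\in(0,1]$. Take $\beta=\alpha/68$ in Lemma~\ref{lem:net}. By Bernstein's inequality, $\phi_2(\T)\le2$ and $\phi_1(\T)\ge\alpha\|\T\|_F-\beta$ for all $\T\in\cN$, outside an event of probability $e^{C\df-cn}\le e^{-2\df}$. Lemma~\ref{lem:net} then gives $\phi_2\le4$ on $\B$, and $\phi_1\ge\alpha(1-\beta)-\beta-32\beta\ge\alpha/2$ on its members of norm one. Thus, for all $\T$ of rank at most $2\br$,
\begin{equation}\label{eq:rip}
\tfrac\alpha2\|\T\|_F\le\phi_1(\T)\le\phi_2(\T)\le4\|\T\|_F .
\end{equation}
Let $J=\{i:|\varepsilon_i|\le\varpi/2\}$. Since $\E[\varepsilon\X]=0$, the two lemmas and Markov's inequality let us assume
\begin{equation}\label{eq:noise}
\|\nabla\cL(\A^*)\|_\B\lesssim\sqrt{\frac{M\df}n},\qquad
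\frac{|J^c|}n\le\frac4{n\varpi^2}\sum_i\psi_\varpi(\varepsilon_i)^2\lesssim\frac{\df}n .
\end{equation}

Put $x_i=\langle\X_i,\A-\A^*\rangle$. Inequality \eqref{eq:L3} follows from \eqref{eq:rip} because $\psi_\varpi$ is $1$-Lipschitz. Inequality \eqref{eq:L2} follows from $|\psi_\varpi(\varepsilon_i-x_i)-\psi_\varpi(\varepsilon_i)|\le\min(|x_i|,2\varpi)$, the Cauchy--Schwarz inequality, \eqref{eq:rip} and \eqref{eq:noise}. For \eqref{eq:L1}, note that
\[
\ell_\varpi(\varepsilon_i-x)-\ell_\varpi(\varepsilon_i)+\psi_\varpi(\varepsilon_i)x\ge\ell_{\varpi/2}\big(|x|1_{\{i\in J\}}\big).
\]
Indeed, both sides vanish to first order at $x=0$, and the second derivative of the left side dominates that of the right almost everywhere. By the Cauchy--Schwarz inequality, $\frac1n\sum_{i\in J}|x_i|\ge\alpha d/2-4d\sqrt{|J^c|/n}\ge\alpha d/4$. Jensen's inequality now yields
\[
\cL(\A)-\cL(\A^*)-\langle\nabla\cL(\A^*),\A-\A^*\rangle\ge\ell_{\varpi/2}(\alpha d/4)\gtrsim d\,h(d).
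\]
Together with \eqref{eq:noise}, this proves \eqref{eq:L1}.

\subsection*{Proof of step (3)}

We have $\xi\lesssim\delta$ because $M\lesssim R$, and $2\xi\le\varpi$ because $\df/n$ is small. Divide the four factors by $b$, and divide $y_i,\A^*,\varpi,\xi,\delta$ by $b^4$. This preserves $\kappa$, $\nu$ and the bounds of steps (1) and (2). It replaces $(a,b,\eta)$ by $(a/b^4,1,\eta b^6)$ in the iteration. So we may assume
\[
b=1,\qquad\bar\lambda\asymp1,\qquad a\asymp\lambda^2\asymp\kappa^{-2},\qquad\eta\asymp\eta_0 .
\]
For $\theta=(\cS,U_1,U_2,U_3)$, write $\A=\Phi(\theta)=\tk{\cS;U_1,U_2,U_3}$, $d=\|\A-\A^*\|_F$ and $E_j=U_j^\top U_j-\Id$. Let $\|\cdot\|$ be the Euclidean norm on such quadruples. The iteration is $\theta_{T+1}=\theta_T-\eta\nabla F(\theta_T)$, where
\[
F(\theta)=\cL(\A)-\cL(\A^*)+P(\theta),\qquad P(\theta)=\frac a4\sum_j\|E_j\|_F^2 .
\]

\paragraph{Sublevel sets}
By \eqref{eq:L1}, \eqref{eq:L2} and the convexity of $\cL$, every $\theta$ satisfies
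\begin{equation}\label{eq:sand}
c\,d\,(h(d)-\xi)\le F-P\le C\,d\,(h(d)+\xi).
\end{equation}
It follows that for $u\ge2\xi$,
\begin{equation}\label{eq:level}
F\lesssim u\,h(u)\quad\Longrightarrow\quad d\lesssim u\ \text{ and }\ P\lesssim u^2 .
\end{equation}
Indeed, if $d\ge u$ then $F\ge c\,d\,h(u)/2$, and in any case $P\le F+c\,d\,\xi$.

At $\theta_0$ we have $P=0$ and $d\lesssim\delta$, so $F(\theta_0)\lesssim\delta h(\delta)$. Now fix any $\theta$ with $F(\theta)\le F(\theta_0)$. Taking $u=2\xi+\delta$ in \eqref{eq:level} gives $d\lesssim\delta$ and $\|E_j\|_F\lesssim\delta/\lambda$. Hence $d/\lambda$ is as small as we wish, and $\|E_j\|_F\le1/2$. Since $\cS=\tk{\A;U_1^+,U_2^+,U_3^+}$, the matrices $U_j$, $U_j^+$ and $\cM_j(\cS)$ all have spectral norm $\lesssim1$.

\paragraph{Descent}
Let $v=(\dot\cS,\dot U_1,\dot U_2,\dot U_3)$. By multilinearity, $\Phi(\theta+v)-\Phi(\theta)$ is a sum of fifteen tensors of rank at most $\br$. Four are linear in $v$ and add up to $D\Phi(\theta)v$. We call the other eleven the remainder terms. By the spectral bounds above, a term with $m$ dotted arguments has Frobenius norm $\lesssim\|v\|^m$. Also $\|\nabla\cL(\A)\|_\B\lesssim1$ by \eqref{eq:L2}. Using \eqref{eq:L3} and expanding the polynomial $P$, we get $\|\nabla F\|\lesssim1$ and
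\[
F(\theta+v)\le F(\theta)+\langle\nabla F,v\rangle+C\|v\|^2\qquad(\|v\|\le1).
\]
For small $\eta_0$, therefore,
\begin{equation}\label{eq:desc}
F(\theta-\eta\nabla F)\le F(\theta)-\tfrac\eta2\|\nabla F\|^2 .
\end{equation}
By induction, all iterates satisfy $F(\theta_T)\le F(\theta_0)$.

\paragraph{A direction that preserves the tensor}
Take $\dot U_j=U_jE_j$ and $\dot\cS=-\sum_j\cS\times_jE_j$. Then $D\Phi(\theta)v=0$, so $\langle\nabla F,v\rangle=a\sum_j\|U_jE_j\|_F^2\ge2P$. Since $\|v\|^2\lesssim P/a$,
\begin{equation}\label{eq:vert}
\|\nabla F\|^2\gtrsim\lambda^2P .
\end{equation}

\paragraph{A direction that preserves the penalty}
Let $O_j$ hold the $r_j$ left singular vectors of $\cM_j(\A^*)$, and put $Q_j=\Id-U_jU_j^+$. Since $Q_j\cM_j(\A)=0$, we have $\|Q_jO_j\|_F\le d/\lambda\le1/2$. Thus the singular values of $U_jU_j^+O_j=O_j-Q_jO_j$ are at least $1/2$, and $\|(U_j^+O_j)^{-1}\|_{\op}\lesssim1$. Take
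\[
\dot U_j=Q_jO_j(U_j^+O_j)^{-1},\qquad \dot\cS=\tk{\A^*-\A;U_1^+,U_2^+,U_3^+}.
\]
Then $U_j^\top\dot U_j=0$, so $\langle\nabla P,v\rangle=0$. Moreover $\cS+\dot\cS=\tk{\A^*;U_1^+,U_2^+,U_3^+}$ and $(U_j+\dot U_j)U_j^+O_j=O_j$, so $\Phi(\theta+v)=\A^*$ exactly. We have
\[
\|\dot\cS\|_F\lesssim d,\qquad\|\dot U_j\|_F\lesssim d/\lambda,\qquad\|\cS\times_j\dot U_j\|_F\lesssim d .
\]
The last bound follows from the first two and the identity
\[
(\cS+\dot\cS)\times_1\dot U_1=\tk{\A^*;Q_1,U_2^+,U_3^+}=\tk{\A^*-\A;Q_1,U_2^+,U_3^+},
\]
with its analogues in the other modes. Each remainder term contains either $\dot\cS$ and some $\dot U_j$, or $\cS$ and at least two of the $\dot U_j$. So its norm is $\lesssim d^2/\lambda$. By convexity, and since $\|v\|\lesssim d/\lambda$,
\[
\cL(\A)-\cL(\A^*)\le\langle\nabla\cL(\A),\Phi(\theta)-\Phi(\theta+v)\rangle
\lesssim\frac d\lambda\|\nabla F\|+\frac{d^2}\lambda\|\nabla\cL(\A)\|_\B .
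\]
Suppose $d\ge2\xi$. The left side is $\gtrsim d\,h(d)$ by \eqref{eq:L1}. The last term is $\lesssim(d/\lambda)\,d\,h(d)$ by \eqref{eq:L2}, and can be absorbed. Hence
\begin{equation}\label{eq:hor}
\|\nabla F\|\gtrsim\lambda\,h(d)\qquad\text{if }d\ge2\xi .
\end{equation}

\paragraph{Conclusion}
If $d<2\xi$, then \eqref{eq:sand} gives $F\le C_0\xi^2+P$ for a constant $C_0$. If $d\ge2\xi$, it gives $\nu F\lesssim h(d)^2+P$, because $d\lesssim\delta$ implies $\nu d\lesssim h(d)$. In both cases, \eqref{eq:vert} and \eqref{eq:hor} yield
\[
\|\nabla F\|^2\ge c\,\nu\lambda^2\,(F-C_0\xi^2).
\]
By \eqref{eq:desc}, $F(\theta_{T+1})-C_0\xi^2\le(1-\gamma)(F(\theta_T)-C_0\xi^2)$, where $\gamma\asymp\eta_0\nu/\kappa^2$ and $\gamma<1$. Consequently
\[
F(\theta_T)\lesssim\xi^2+e^{-\gamma T}\delta h(\delta)\lesssim u\,h(u),\qquad u=2\xi+\delta e^{-\gamma T/2}.
\]
Now \eqref{eq:level} gives $\|\A^{(T)}-\A^*\|_F\lesssim u$, which is \eqref{eq:main}. \qed

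\section{Proof of Corollary \ref{cor}}

Since $\bar r\le\bar p$ and $\df\le4\bar p\bar r^2$, we have $N\le\sqrt{\bar r}(\bar p\sqrt{\df}+\df)\le6\bar p^{3/2}\bar r^2$. With $R\ge\bar r\lmin^2$, this gives $\delta^2\le6/(C_1'c_3^2)$. For large $C_1'$ we obtain $\delta^2\le\min(1,\lmin,\lmin^2/C_1)$. So Theorem~\ref{thm} applies, and $1/\nu\lesssim\max(1,\sqrt{\df/(Mn)})$. For large $C'$, the square of the last term in \eqref{eq:main} is then $\lesssim\lmin\,e^{-T_{\max}/C_2}\le\kappa^4M\df/n$. \qed

\section{Proof of Proposition \ref{prop}}

Let $r=\lceil p^{1/5}\rceil$, $\A^*=\sum_{l\le r}e_l\otimes e_l\otimes e_l$ and $a=b=1$. Take a standard Gaussian design and independent centered Gaussian noise of variance $M$. All the assumptions hold for large $p$.

Since $\tau^2/R\gtrsim p$, no response is clipped, with probability tending to one. Without clipping, $\A^{(0)}$ is homogeneous of degree two in the standard Gaussian vector $(\X_i,\varepsilon_i/\sqrt M)_{i\le n}$, whose dimension is $m=n(p^3+1)\le2p^6$. So its norm is a $\chi^2_m$ variable times an independent factor. Given that factor, the values of $\chi^2_m$ in $[0,2m]$ that put the norm within $2p^{-7}$ of $\|\A^*\|_F=\sqrt r$ form an interval of length $O(mp^{-7})=o(1)$. The $\chi_m^2$ density is at most one, and $\mathbb P(\chi^2_m>2m)\to0$. Hence $\|\A^{(0)}-\A^*\|_F\ge2p^{-7}$ with probability tending to one.

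On the event used in the proof of Theorem~\ref{thm}, \eqref{eq:sand} gives $F(\theta_0)-F(\theta_T)\lesssim\varpi$. By \eqref{eq:desc} and the Cauchy--Schwarz inequality,
\[
\|\A^{(T)}-\A^{(0)}\|_F\lesssim\sum_{t<T}\|\theta_{t+1}-\theta_t\|\lesssim\sqrt{T\varpi}.
\]
As $\varpi\lesssim p^{3/2}e^{-p/2}$, this is below $p^{-7}$ for all $T\le p^2$ when $p$ is large. \qed

\end{document}
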